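# Collision Resolution in Multi-player Bandits When Unknown Arms Are Already Occupied

Claude

*Autonomous unpublished manuscript*

## Abstract

Players in a multi-player multi-armed bandit can resolve collisions without observing them: each pulls a random set of arms until one arm pays, and then releases the others. In a dynamic game, some arms are already occupied, and newcomers do not know which. We determine how many occupied arms this mechanism can tolerate, optimizing over all distributions on sets of arms. With $K$ arms and $M=\alpha K$ exploring players, there is a sharp threshold at $(K-M)/\log^* K$. Above it, the smallest probability that a player fails is the reciprocal of a tower of twos. The height of the tower is asymptotic to the number of spare arms per occupied arm, as this number grows. Below the threshold, the probability is a stretched exponential. With no occupied arms it is $\exp(-\Theta((K-M)/\ln K))$, and we locate the exponent within a factor of two.

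## 1. Introduction

In a multi-player multi-armed bandit (MMAB), several players share $K$ arms, and an arm pays nothing when two of them pull it together. In the *no-sensing* setting, a player cannot tell such a collision from an unavailable arm. It must therefore find an arm of its own before it can trust its samples.

Nisioti et al. proposed a collision resolution (CR) mechanism for this task. Each player pulls a random set of arms until one of them pays, and then keeps only that arm. The arms that it releases may in turn resolve other players. Their analysis assumes that every arm can pay. Their algorithm DYN-CR-UCB, however, runs the mechanism in a dynamic game, where earlier players exploit some arms permanently. A newcomer does not know which arms these are.

This leads to our question: *how reliable can a CR round be made when an unknown set of $B$ arms is occupied?* We allow any distribution on sets of arms. It may treat arms unequally, correlate them, and use sets of any size.

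Counting alone requires $K\ge M+B$, where $M$ is the number of exploring players. We prove that, at any fixed load $M/K<1$, the true requirement for resolving every player is

$$K\ \ge\ M+(1+o(1))\,B\log^* K .$$

The performance on both sides of this threshold is governed by $J=(K-M)/B$. For $J$ below $\log^*K$, the optimal failure probability of a player is the reciprocal of a tower of height about $J$. In particular, if a fixed fraction of the arms is occupied, no distribution makes it tend to zero. For $J$ above $\log^*K$, it is about $\exp(-K^{1-1/(J-\log^*K)})$, until it saturates at $\exp(-\Theta(K/\ln K))$.

A layered version of the mechanism attains these rates, while uniformly random sets, as in the original mechanism, achieve at best a power of $1/J$. Our main technical contribution is the converse, which covers arbitrary distributions and rounds of unlimited length.

## 2. Related Work

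No-sensing MMABs were studied by Lugosi and Mehrabian (2018), Boursier and Perchet (2019) and Huang et al. (2021); see the survey of Boursier and Perchet (2024). Zhang et al. (2026) study how the error of symmetry breaking decays with time for a fixed number of users. We study the error that remains in a large system however long the round lasts.

The CR mechanism performs the peeling process used in coded slotted ALOHA (Liva, 2011) and in invertible Bloom lookup tables (Goodrich and Mitzenmacher, 2011). Without occupied arms, loads close to one can be reached with soliton degrees (Luby, 2002; Narayanan and Pfister, 2012) or with spatial coupling (Walzer, 2021). Ivanov et al. (2015) observed that a fixed degree distribution has an error floor under random erasures, because a user may lose all of its copies. That argument does not cover sets whose size grows with $K$. Our floor holds for every distribution.

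The closest construction is the stacked table of Fleischhacker et al. (2023). It peels $M$ keys with failure probability $\delta$ using $O(M+\log(1/\delta)\log\log(1/\delta))$ cells, none of which is erased. At a small enough load, this gives $\delta=\exp(-\Omega(K/\log K))$. We reach this order at every load below one, and prove that peeling of independent, identically distributed sets cannot improve on it. Belazzougui et al. (2024) add a backup structure to peeling, which has no counterpart in a CR round.

Populations that shrink at a tower rate are familiar from parallel hashing and load balancing, and our layers borrow this idea; see Lenzen and Wattenhofer (2011). Their $\log^*$ lower bound concerns communication rounds, and assumes anonymous bins and a linear number of messages. Ours concerns spare arms, with labelled arms and no limit on time or pulls. We know of no earlier bound of this kind for peeling. Other borrowed tools are credited where they are used.

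## 3. Bandit model

At step $t$, arm $k\in\mathcal K=\{1,\dots,K\}$ is available with probability $\mu_k$, independently across arms and steps. A player may pull several arms and observes the reward of each. An arm pays if it is available and exactly one player pulls it.

A set $\mathcal B$ of at most $B$ arms is *blocked*, meaning that these arms are exploited by earlier players or have mean zero. The other arms are *live* and satisfy $\mu_k\ge\mu_{\min}>0$.

A *design* is a probability distribution $P$ on subsets of $\mathcal K$. In a CR round, $M$ players draw sets $\mathcal D_1,\dots,\mathcal D_M$ independently from $P$. Player $i$ pulls all of $\mathcal D_i$ until it is paid. It is then *resolved*, and keeps pulling one arm that paid. The round lasts $I_{\max}$ steps.

An arm is *private* to player $i$ in a set $S$ of players if it is live and $i$ is the only member of $S$ that drew it. We use two facts.

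**(F1)** If a player is resolved on arm $k$ at step $t$, then no other player that was unresolved at the start of step $t$ drew $k$. Otherwise the two would have collided.

**(F2)** If $S$ contains all unresolved players and $k$ is private to $i$ in $S$, then $i$ is resolved at the latest when $k$ is next available. Indeed, by (F1), no other player can keep $k$ while $i$ is unresolved.

A *stopping set* is a set of players in which nobody has a private arm. None of its members is ever resolved, since the first to be paid would need a private arm. By (F2), the players left unresolved by an unlimited round almost surely form a stopping set. They therefore form the largest one, which we call the *core*. Define

$$p_f(P,\mathcal B)=\mathbb P(\text{player 1 is in the core}),\qquad p^*=\min_P\ \max_{|\mathcal B|\le B}\ p_f(P,\mathcal B).$$

The blocked set may depend on the design, but not on the draws. This is the worst case over bandit instances, since any $B$ arms may be the best ones and hence be exploited. The design may depend on $M$ and $B$. Upper bounds on them suffice, because removing players or unblocking arms can only shrink the core.

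We write $G=K-M$ and $J=G/B$, with $J=\infty$ when $B=0$. Let $\operatorname{tow}(0)=1$, $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, and $\log^*x=\min\{j:\operatorname{tow}(j)\ge x\}$.

## 4. The layered collision resolution mechanism

An arm that each player draws with probability $1/m$ is most useful when about $m$ players remain. With many more it is jammed, and with many fewer it is rarely drawn. A good design therefore has arms for several values of $m$. Each value needs more than $B$ arms, since otherwise they could all be blocked.

We divide the arms into a *bulk* and $N$ *layers*. The bulk has slightly more than $M$ arms and resolves all but a small fraction of the players. Layer $j$ has $B+b_j$ arms and reduces the number of unresolved players from $m_j$ to $m_{j+1}$. Appendix B specifies the parameters.

**Algorithm 1** Layered CR round, for one player

1. Draw $d$ from a degree distribution $\Lambda$. Let $\mathcal D$ be a uniformly random set of $d$ bulk arms.
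2. For $j=0,\dots,N-1$, add each arm of layer $j$ to $\mathcal D$ independently with probability $1/m_j$.
3. For $I_{\max}$ steps, pull all arms of $\mathcal D$. At the first reward, replace $\mathcal D$ by one arm that paid.

The following theorem shows that no design does substantially better.

**Theorem 4.1.** *Fix $\alpha\in(0,1)$ and $\epsilon>0$. Let $K\to\infty$ with $M=\lfloor\alpha K\rfloor$ and $B=o(K)$.*

*(i) If $J\le(1-\epsilon)\log^*K$, then*
$$\log^*(1/p^*)=(1+o(1))\,J .$$
*Moreover, every design has a blocked set under which, with probability tending to one, at least $K/\ln K$ players are never resolved.*

*(ii) If $J\ge(1+\epsilon)\log^*K$ and $J=o(\ln K/\ln\ln K)$, then*
$$\ln(1/p^*)=K^{\,1-\frac{1+o(1)}{J-\log^*K}} .$$

*(iii) If $B=o(K/\ln K)$, which includes $B=0$, then for large $K$*
$$(1-o(1))\frac{K-M}{\ln K}\ \le\ \ln(1/p^*)\ \le\ 2\,\frac{K-M}{\ln K}.$$

*Algorithm 1 attains the rates in (i) and (ii) with $I_{\max}=O(J/\mu_{\min})$.*

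The probability that some player fails is at most $Mp_f$. By monotonicity in $B$, parts (i) and (ii) therefore give the sharp threshold $B=(1+o(1))(K-M)/\log^*K$.

The converse in (i) has a non-asymptotic form, which also applies when a fixed fraction of the arms is blocked.

**Theorem 4.2.** *Let $2\le M\le K$, $B\ge1$, $n=\min\{B,M\}$, and*
$$H=\lfloor J\rfloor+\log^*(K/n)+9 .$$
*Then $p^*\ge1/\operatorname{tow}(H)$. If $H\le\log^*K$, then every design has a blocked set under which the core has at least $M/\operatorname{tow}(H)$ players with probability at least $1-2^{-K/n}$.*

*Proof (Sketch).* Appendices A–C contain the full proofs of both theorems. For the construction, there is room for about $J$ layers. Each of the first $\log^*K$ layers adds one level to the tower $K/m_j$, and each later layer divides $m_j$ by a power of $K$.

For the converse, we follow the players whose sets lie inside a set $U$ of arms. Any design that resolves most players gives them a constant share of the population for some $U$ of size about $K-M$. We then look for small groups of arms in $U$ that these players rarely draw. If the groups cover at most $B$ arms, we block them all, and the round stalls. Otherwise, an exponentially smaller share of the players avoids about $B$ further arms, and we shrink $U$. The set $U$ can shrink only about $J$ times. For (ii) and (iii), we also bound from below the probability that two groups of players jam each other completely. □

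When $M/K$ and $B/K$ are fixed, $H$ is bounded. The failure probability of a round in DYN-CR-UCB can then have no worst-case guarantee that tends to zero, whatever design is used.

Part (iii) shows that $p_f$ is never exponentially small in $M$, even without blocked arms. This is consistent with the exponential concentration bound of Nisioti et al., which concerns the failure of a fixed fraction of the players.

The original mechanism uses *uniform* designs, which draw a size and then a uniformly random set of that size. These are far from optimal.

**Proposition 4.3.** *For each $\alpha\in(0,1)$ there are $c,d>0$ such that, for large $K$ and $M=\lfloor\alpha K\rfloor$, every uniform design and every blocked set satisfy $p_f\ge c\,((|\mathcal B|+1)/K)^d$.*

## 5. Drawing more than once

The floor in Theorem 4.2 can be avoided if unresolved players replace their sets. We now determine how often they must do so.

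An *$R$-draw mechanism* divides the round into $R$ epochs at fixed times. Each player independently draws a sequence of $R$ sets from a common joint distribution. Until its first reward, it pulls its $j$-th set throughout epoch $j$. Afterwards it may behave arbitrarily, and may even signal through collisions.

**Theorem 5.1.** *Fix $\alpha,\beta\in(0,1)$ and $\epsilon>0$. Let $M=\lfloor\alpha K\rfloor$ and $B=\lfloor\beta K\rfloor$, with $K$ large.*

*(i) If $R\le(\beta-\epsilon)\log^*K$, every $R$-draw mechanism has a blocked set under which, with probability at least $1/2$, some player never observes a reward.*

*(ii) If $\beta$ is small enough in terms of $\alpha$, there is a mechanism with $R\le\frac{11\beta}{1-\alpha}\log^*K$ that, for every blocked set, resolves all players on distinct arms with probability $1-\exp(-\Omega(K^{1/3}))$. It takes $O(\log^*K/\mu_{\min})$ steps.*

Thus $\Theta(\beta\log^*K)$ draws are necessary and sufficient for small $\beta$. The proof is in Appendix C.

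## 6. Discussion

We have shown that each unknown occupied arm costs a CR round asymptotically $\log^*K$ spare arms. The population of unresolved players must pass through about $\log^*K$ sizes, and the arms serving each size need their own protection. The converses use only stopping sets. They therefore also apply to coded slotted ALOHA with jammed slots, and to peeling-based lookup tables with independent, identically distributed cell sets and erased cells.

The results have limitations. Since $\log^*K\le5$ for any real system, the threshold describes the structure of the problem and is not a numerical design rule. The last layers use many simultaneous pulls. Some growth is unavoidable, because with at most $D$ pulls two players draw the same set with probability at least $(K+1)^{-D}$. The bounds involving blocked arms assume that players share no randomness independent of the instance.

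We have not determined the constant in Theorem 4.1(iii). The precise behaviour also remains open when $J=(1+o(1))\log^*K$ and when $J$ lies between $\ln K/\ln\ln K$ and $\ln K$.

## References

Alon, N., Bar-Noy, A., Linial, N., and Peleg, D. (1991). A lower bound for radio broadcast. *Journal of Computer and System Sciences*, 43(2).

Belazzougui, D., Kucherov, G., and Walzer, S. (2024). Better space-time-robustness trade-offs for set reconciliation. arXiv:2404.09607.

Boursier, E. and Perchet, V. (2019). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In *NeurIPS*.

Boursier, E. and Perchet, V. (2024). A survey on multi-player bandits. *Journal of Machine Learning Research*, 25.

Carter, L., Floyd, R., Gill, J., Markowsky, G., and Wegman, M. (1978). Exact and approximate membership testers. In *STOC*.

Flajolet, P. and Martin, G. N. (1985). Probabilistic counting algorithms for data base applications. *Journal of Computer and System Sciences*, 31(2).

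Fleischhacker, N., Larsen, K. G., Obremski, M., and Simkin, M. (2023). Invertible Bloom lookup tables with less memory and randomness. arXiv:2306.07583.

Goodrich, M. T. and Mitzenmacher, M. (2011). Invertible Bloom lookup tables. In *Allerton Conference*.

Huang, W., Combes, R., and Trinh, C. (2021). Towards optimal algorithms for multi-player bandits without collision sensing information. arXiv:2103.13059.

Ivanov, M., Brännström, F., Graell i Amat, A., and Popovski, P. (2015). Error floor analysis of coded slotted ALOHA over packet erasure channels. *IEEE Communications Letters*, 19(3).

Körner, J. (1973). Coding of an information source having ambiguous alphabet and the entropy of graphs. In *Transactions of the Sixth Prague Conference on Information Theory*.

Lenzen, C. and Wattenhofer, R. (2011). Tight bounds for parallel randomized load balancing. arXiv:1102.5425.

Liva, G. (2011). Graph-based analysis and optimization of contention resolution diversity slotted ALOHA. *IEEE Transactions on Communications*, 59(2).

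Luby, M. (2002). LT codes. In *FOCS*.

Luby, M., Mitzenmacher, M., and Shokrollahi, M. A. (1998). Analysis of random processes via And-Or tree evaluation. In *SODA*.

Lugosi, G. and Mehrabian, A. (2018). Multiplayer bandits without observing collision information. arXiv:1808.08416.

Narayanan, K. R. and Pfister, H. D. (2012). Iterative collision resolution for slotted ALOHA: An optimal uncoordinated transmission policy. In *International Symposium on Turbo Codes and Iterative Information Processing*.

Nisioti, E., Thomos, N., Bellalta, B., and Jonsson, A. Collision resolution in multi-player bandits without observing collision information.

Walzer, S. (2021). Peeling close to the orientability threshold: Spatial coupling in hashing-based data structures. In *SODA*.

Zhang, R., Combes, R., and Yang, S. (2026). Symmetry breaking over multiway channels. arXiv:2611.09466.

## A. Useful Properties of Stopping Sets

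In this appendix, $P$ is an arbitrary design and the round is unlimited. For $U\subseteq\mathcal K$, let $\pi(U)=P(\mathcal D\subseteq U)$. A player is *confined* to $U$ if its set lies in $U$. We use the Chernoff bound $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$ for binomial $X$.

The first lemma adapts the counting argument for membership filters of Carter et al. (1978).

**Lemma A.1.** *Let $1\le n\le M$. Either some $U$ of size $G+n$ has $\pi(U)\ge2^{-3K/n}$, or, with no arms blocked, the core has more than $n$ players with probability at least $1-2^{-K}$.*

*Proof.* Suppose that no such $U$ exists. If the core has at most $n$ players, consider the first $M-n$ players to be resolved, breaking ties arbitrarily. By (F1), they keep distinct arms, and the other $n$ players are confined to the remaining $G+n$ arms. A union bound over that set of arms and that set of players bounds the probability by $2^K2^M2^{-3K}\le2^{-K}$. □

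The next lemma is the main step. Either the confined players can be stalled, or some of them can be confined further.

**Lemma A.2.** *Let $2^{24K/M}\le x\le K^{1/3}$ and $\pi(U)\ge1/x$. Then at least one of the following holds.*

*(a) For some blocked set of size at most $B$, the core has at least $M/(4x)$ players with probability at least $1-1/x$.*

*(b) Some $U'\subseteq U$ satisfies $|U'|\le|U|-(1-2/x)B$ and $\pi(U')\ge2^{-x^4}$.*

*Proof.* Let $r=\lceil K/x^3\rceil\le2K/x^3$. The lower bound on $x$ gives $\sqrt x\ge K/M$ and $\sqrt x\ge32\ln(ex^3)$. Hence

$$r\ln(ex^3)\le\frac{M}{16x^2}.\tag{1}$$

Let $Q$ be $P$ conditioned on $\mathcal D\subseteq U$. Call $Z\subseteq U$ *sparse* if $|Z|=r$ and $Q(\mathcal D\cap Z\ne\emptyset)\le1/x$. Take a maximal family $Z_1,\dots,Z_h$ of disjoint sparse sets. It may be empty, and $h\le K/r\le x^3$.

*Case 1: $hr\le B$.* Block $Z_1\cup\dots\cup Z_h$. Suppose that at least $r$ confined players are resolved, and let $Z$ consist of the arms kept by the first $r$ of them. By (F1), $Z$ is a set of $r$ live arms in $U$, and no other confined player drew an arm of $Z$. By maximality, $Z$ is not sparse.

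Now fix any $Z\subseteq U$ of size $r$ that is not sparse. The number of confined players whose sets meet $Z$ is binomial, with mean at least $M/x^2\ge2r$. It is at most $r$ with probability at most $e^{-M/(8x^2)}$. There are at most $\binom Kr\le(ex^3)^r$ choices of $Z$. By (1), the probability that at least $r$ confined players are resolved is therefore at most $e^{-M/(16x^2)}$.

There are at least $M/(2x)$ confined players, except with probability $e^{-M/(8x)}$. Outside these two events, the core has at least $M/(2x)-r\ge M/(4x)$ players. By (1), the two events have total probability at most $2/(ex^3)\le1/x$. This gives (a).

*Case 2: $hr>B$.* Under $Q$, the expected number of sets $Z_i$ met by $\mathcal D$ is at most $h/x$. With probability at least $1/2$, this number is at most $2h/x$. There are at most $2^h$ index sets, so some $I$ with $|I|\le2h/x$ satisfies

$$Q\big(\mathcal D\text{ meets exactly the }Z_i\text{ with }i\in I\big)\ge2^{-h-1}.$$

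Let $U'=U\setminus\bigcup_{i\notin I}Z_i$. This removes at least $(1-2/x)hr\ge(1-2/x)B$ arms. Also $\pi(U')\ge2^{-x^3-1}/x\ge2^{-x^4}$. This gives (b). □

We now iterate this alternative.

**Lemma A.3.** *Let $B\ge1$, $n=\min\{B,M\}$ and $\ell=\log^*(K/n)$. Put $x_0=2^{24K/n}$ and $x_{j+1}=2^{x_j^4}$. Then*

$$8x_j^4\le\operatorname{tow}(j+\ell+5).\tag{2}$$

*If $x_j^3\le K$, then at least one of the following holds.*

*(a) For some blocked set of size at most $B$, the core has at least $M/(4x_j)$ players with probability at least $1-2^{-K/n}$.*

*(b) Some $U$ satisfies $|U|\le(J+2-j)B$ and $\pi(U)\ge1/x_j$.*

*Proof.* Put $y_j=8x_j^4$. Then $y_{j+1}=2^{y_j/2+3}\le2^{y_j}$. Also $y_0\le2^{99K/n}\le\operatorname{tow}(\ell+5)$, because $99\operatorname{tow}(\ell)\le\operatorname{tow}(\ell+4)$. This proves (2).

Since $n\ge M/(4x_0)$, Lemma A.1 gives either (a) or a set $U_0$ with $|U_0|\le(J+1)B$ and $\pi(U_0)\ge1/x_0$. Apply Lemma A.2 successively with $x=x_0,\dots,x_{j-1}$. If its first alternative ever occurs, we obtain (a). Otherwise we remove at least $\sum_{i<j}(1-2/x_i)B\ge(j-1)B$ arms, and obtain (b). □

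The remaining lemmas concern small stopping sets. For $q\in[0,1]$, let $a_0=(1-q)^m$ and $a_1=mq(1-q)^{m-1}$, and define

$$g_m(q)=a_0\ln\frac{a_0+a_1}{a_0}+a_1\ln\frac{a_0+a_1}{a_1},$$

where a term with zero coefficient is zero. Binary entropy is at most $\ln2$, and $a_0\ln(1+a_1/a_0)\le a_1$. Hence

$$g_m(q)\le a_0+a_1,\qquad g_m(q)\le a_1\ln(e/a_1).\tag{3}$$

The function $g_m$ is a graph entropy in the sense of Körner (1973).

**Lemma A.4.** *Let $2m\le M$, $\pi(U)>0$ and $q_k=P(k\in\mathcal D\mid\mathcal D\subseteq U)$. Then*

$$\ln\frac1{p_f(P,\mathcal B)}\le2m\ln\frac1{\pi(U)}+\sum_{k\in U\setminus\mathcal B}g_m(q_k).$$

*Proof.* Condition on players $1,\dots,2m$ being confined to $U$, an event of probability $\pi(U)^{2m}$. Split them into two groups of $m$. The *pattern* of a group records, for each $k\in U\setminus\mathcal B$, the symbol $0$, $1$ or $*$, according as zero, one or several of its members drew $k$. The two patterns $X,X'$ are independent and identically distributed.

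A binary vector $\sigma$ *extends* a pattern if it agrees with it outside the stars. If $X$ and $X'$ have a common extension, no live arm is drawn exactly once, so the $2m$ players form a stopping set. Let $c(X)>0$ be the conditional probability, given $X$, that a common extension exists.

Draw $\sigma$ with independent coordinates, with $\mathbb P(\sigma_k=1)=a_1/(a_0+a_1)$ evaluated at $q_k$. If $a_0+a_1=0$, set $\sigma_k=0$. Let $\theta(X)$ be the probability that $\sigma$ extends $X$. By linearity of expectation, $\mathbb E\ln\theta(X)=-\sum_kg_m(q_k)$.

Let $e(\sigma)$ be the probability, over $X'$, that $\sigma$ extends $X'$. Whenever $\sigma$ extends $X$, we have $c(X)\ge e(\sigma)$. Therefore

$$\mathbb E\frac{\theta(X)}{c(X)}=\mathbb E_\sigma\mathbb E_X\frac{\mathbf 1\{\sigma\text{ extends }X\}}{c(X)}\le1 .$$

Two applications of Jensen's inequality give $\ln\mathbb Ec(X)\ge\mathbb E\ln c(X)\ge\mathbb E\ln\theta(X)$. □

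A single arm contributes to this bound only over a limited range of $m$. Averaging over population sizes in this way is standard in lower bounds for radio networks (Alon et al., 1991).

**Lemma A.5.** *There is an integer $\bar m\ge1$ such that $\sum_{m>\bar m}g_m(q)/m\le1.99$ for every $q\in[0,1]$.*

*Proof.* The sum is zero for $q\in\{0,1\}$. Otherwise put $v=q/(1-q)$ and

$$w(x)=\frac{\ln(1+x)}x+\ln\Big(1+\frac1x\Big).$$

The function $w$ is decreasing, and $g_m(q)/m=v(1+v)^{-m}w(mv)$. Comparing the sum with an integral gives

$$\sum_{m>\bar m}\frac{g_m(q)}m\le\int_{\bar mv}^\infty(1+v)^{-x/v}w(x)\,dx\le\int_0^\infty\Big(1+\frac x{\bar m}\Big)^{-\bar m}w(x)\,dx .$$

The second step uses $v\le x/\bar m$ and the fact that $\ln(1+v)/v$ is decreasing. The last integral is finite, and it decreases to $\int_0^\infty e^{-x}w(x)\,dx$ as $\bar m\to\infty$.

The function $w(x)+\ln x=1+\int_0^1\ln(1+ux)\,du$ is concave and equals $2\ln2$ at $x=1$. By Jensen's inequality, the limit is at most $2\ln2+\gamma<1.97$, where $\gamma=-\int_0^\infty e^{-x}\ln x\,dx$ is Euler's constant. □

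## B. Analysis of the layered mechanism

We begin with the bulk. The argument is the usual analysis of soliton degrees (Narayanan and Pfister, 2012), with a small fraction of the arms discarded.

**Lemma B.1.** *Let $\zeta,\eta\in(0,1)$, and let the bulk have $K_0=\lceil(1+\zeta)M\rceil$ arms. There are constants $\nu,c,C>0$ and a degree distribution $\Lambda$ with the following property for large $M$. If at most $\nu K_0/4$ bulk arms are blocked, then there is a set $S_0$ that contains all players unresolved after $C/\mu_{\min}$ steps and satisfies $\mathbb P(|S_0|\ge\eta M)\le e^{-cM}$. It depends only on the draws and availabilities in the bulk.*

*Proof.* Put $\lambda=1/(1+\zeta)$. Choose an integer $D\ge2$ and $\nu>0$ such that $(1/D-\ln(1-\nu))/(1-\lambda)<\eta/2$. Use the generating function

$$\Lambda(x)=\frac xD+\sum_{d=2}^D\frac{x^d}{d(d-1)},\qquad\text{for which}\qquad\Lambda'(x)\le\frac1D-\ln(1-x).$$

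First discard any fixed set of $\lfloor\nu K_0\rfloor$ bulk arms. Let $V_0$ contain all players. Obtain $V_{\tau+1}$ by deleting every player that is the only member of $V_\tau$ on some undiscarded bulk arm.

We use the standard tree limit of this graph (Luby et al., 1998; Liva, 2011). To any fixed depth, the neighbourhood of a player converges in distribution to a branching tree. In this tree, each arm is discarded with probability $\nu$ and has a Poisson number of further players, with mean $\lambda\Lambda'(1)$. The number of further arms of each such player has generating function $\Lambda'(x)/\Lambda'(1)$. Evaluating the tree gives $\mathbb E|V_t|/M\le\Lambda(q_t)+o(1)$ for fixed $t$, where

$$q_0=1,\qquad1-q_{\tau+1}=(1-\nu)e^{-\lambda\Lambda'(q_\tau)} .$$

For $\tau\ge1$, the numbers $u_\tau=-\ln(1-q_\tau)$ are finite and satisfy $u_{\tau+1}\le\lambda u_\tau+1/D-\ln(1-\nu)$. We may therefore fix $t$ with $\Lambda(q_t)\le q_t\le u_t<\eta/2$.

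For concentration, remove one player, and let $V'_\tau\subseteq V_\tau$ be the resulting sets. A player can enter the difference at iteration $\tau+1$ only if it is the sole member of $V'_\tau$ on an arm drawn by a member of $V_\tau\setminus V'_\tau$. The difference thus grows by a factor of at most $D+1$ per iteration. Changing one player's set therefore changes $|V_t|$ by at most $(D+1)^t$. The bounded differences inequality gives $\mathbb P(|V_t|\ge\eta M)\le e^{-\Omega(M)}$.

Finally, take $t$ consecutive windows of $\lceil\ln(4t/\nu)/\mu_{\min}\rceil$ steps. Call a live arm *slow* if it is unavailable throughout some window. Arms are slow independently, each with probability at most $\nu/4$. Except with probability $e^{-\Omega(M)}$, at most $\lfloor\nu K_0\rfloor$ bulk arms are blocked or slow. In that case, discard a set of exactly this size that contains them, chosen independently of the draws, and put $S_0=V_t$. By (F2), $V_\tau$ contains all players unresolved after $\tau$ windows. In the exceptional case, let $S_0$ contain all players. □

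Next we analyze one layer.

**Lemma B.2.** *Let $m,s\ge1$, $L>0$ and $b=\lceil10m\ln(es)+10sL\rceil$. Consider a layer with at least $b$ live arms, each drawn by each player independently with probability $1/m$. Let $S$ be a set of at most $m$ players, independent of the layer, and fix a window of $\lceil1/\mu_{\min}\rceil$ steps. Except with probability $e^{-L}$, fewer than $m/s$ members of $S$ lack an arm of the layer that is private in $S$ and available at some step of the window.*

*Proof.* Fix $u=\lceil m/s\rceil$ members of $S$. A live arm is private to one of them and is available in the window with probability at least

$$\frac um\Big(1-\frac1m\Big)^{|S|-1}(1-e^{-1})\ge\frac u{5m}.$$

These events are independent across arms. There are at most $(em/u)^u\le(es)^u$ choices of the $u$ players. The probability in question is thus at most

$$\exp\Big(u\ln(es)-\frac{bu}{5m}\Big)\le\exp\Big(-\frac{bu}{10m}\Big)\le e^{-L}.\qquad\square$$

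We now fix the parameters of Algorithm 1 for $M=\lfloor\alpha K\rfloor$. Given $\xi\in(0,1)$, choose constants $\zeta$ and $\eta\le1/64$ so small that, for large $K$,

$$\lceil(1+\zeta)M\rceil+70\sqrt\eta\,K\le M+\xi G/2 .$$

Given $s\ge2$, $L>0$ and $N\ge1$, define

$$m_0=\eta K,\qquad s_j=\min\big\{s,\,2^{\sqrt{K/m_j}}\big\},\qquad m_{j+1}=m_j/s_j .$$

Layer $j$ has $B+b_j$ arms, where $b_j=\lceil10m_j\ln(es_j)+10s_jL\rceil$. It is omitted if $m_j\le1$.

**Lemma B.3.** *There are $\beta_0,c>0$, depending only on $\alpha$ and $\xi$, such that the following hold for large $K$ and $B\le\beta_0K$.*

*(a) The bulk and the layers need at most $M+\xi G/2+N(B+10sL+1)$ arms.*

*(b) Suppose that they fit in $\mathcal K$. For every blocked set, all players unresolved after $O(N/\mu_{\min})$ steps lie in a set $S_N$ that depends only on the bulk and the layers, and*
$$\mathbb P(|S_N|\ge m_N)\le Ne^{-L}+e^{-cM}.$$

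*(c) We have $m_N\le K/\min\{s,\operatorname{tow}(N-1)\}$. If $N\ge\log^*s$, then also $m_N\le Ks^{-(N-\log^*s)}$.*

*Proof.* (a) Since $\ln(es_j)\le2\sqrt{K/m_j}$,

$$b_j\le20\sqrt{m_jK}+10sL+1.\tag{4}$$

As $m_j\le2^{-j}\eta K$, the first terms on the right sum to at most $70\sqrt\eta K$.

(b) Start from the set $S_0$ of Lemma B.1, and give each layer one further window. Let $S_{j+1}$ consist of the members of $S_j$ that have no arm of layer $j$ that is private in $S_j$ and available in that window. By (F2), it contains all players still unresolved. The set $S_j$ is independent of layer $j$. By Lemma B.2, the bound $|S_j|<m_j$ thus implies $|S_{j+1}|<m_{j+1}$, except with probability $e^{-L}$. If $m_j\le1$, that bound means that $S_j$ is already empty.

(c) Put $y_j=\frac14\sqrt{K/m_j}\ge2$. If $s_j<s$, then $y_{j+1}\ge2^{2y_j}/4\ge2^{y_j}$. The sequence $s_j$ is nondecreasing, so $s_j<s$ implies $y_j\ge\operatorname{tow}(j)$ and hence $s_j=2^{4y_j}\ge\operatorname{tow}(j)$. Thus $s_j\ge\min\{s,\operatorname{tow}(j)\}$ for all $j$. Both bounds follow from $m_N\le K/\prod_{j<N}s_j$. □

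## C. Proofs of the main results

**Proof of Theorem 4.2.** Players 1 and 2 draw the same set with probability at least $2^{-K}$, and they then form a stopping set. If $H>\log^*K$, then $\operatorname{tow}(H)\ge2^K$, and we are done.

Otherwise take $j=\lfloor J\rfloor+3$ in Lemma A.3. By (2), $8x_j^4\le\operatorname{tow}(H-1)<K$, so the lemma applies. Its alternative (b) is impossible because $J+2-j<0$. Hence, for some blocked set, the core has at least $M/(4x_j)\ge2M/\operatorname{tow}(H)$ players with probability at least $1-2^{-K/n}\ge1/2$. Since $p_f$ is the expected fraction of players in the core, both claims follow. □

**Proof of Theorem 4.1(i).** Here $J\to\infty$, $n=B$ for large $K$, and $K/B=\Theta(J)$. Thus $H=(1+o(1))J$ in Theorem 4.2, which gives the upper bound on $\log^*(1/p^*)$. Eventually $H\le\log^*K-3$, so $\operatorname{tow}(H)\le\log_2\log_2K$. The same theorem then gives the claim about $K/\ln K$ players.

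For the construction, take $N=\lfloor(1-\xi)J\rfloor$ and $s=L=K^{1/3}$. The layers fit by Lemma B.3(a). A player is unresolved after $O(N/\mu_{\min})$ steps with probability at most $m_N/M+Ne^{-L}+e^{-cM}$. By Lemma B.3(c), $\log^*(1/p^*)\ge N-O(1)$. Since $\xi$ is arbitrary, the result follows. □

**Proof of Theorem 4.1(ii).** The hypothesis gives $J-\log^*K\ge\epsilon J/(1+\epsilon)$. It also gives $\ln K=K^{o(1/J)}$, so factors polynomial in $\ln K$ do not affect the claim.

*Construction.* For small $\xi$, take

$$N=\lfloor(1-\xi)J\rfloor,\qquad s=K^{1/(N-\log^*K)},\qquad L=\frac K{s\ln K}.$$

Then $2\le s\le K$ for large $K$, and $NsL=o(K)$, so the layers fit. By Lemma B.3(c), $m_N\le1$. All players are therefore resolved within $O(N/\mu_{\min})$ steps, except with probability $Ne^{-L}+e^{-cM}\le e^{-L/2}$. Letting $\xi\to0$ gives the lower bound on $\ln(1/p^*)$.

*Converse.* Fix a design, and apply Lemma A.3 with $j=\max\{0,\log^*K-\ell-6\}$. The condition $x_j^3\le K$ follows from (2) if $j>0$, and from $x_0=2^{O(J)}=K^{o(1)}$ if $j=0$. Alternative (a) gives $p_f\ge1/(8K)$, which is stronger than required.

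In alternative (b), put $J'=\lceil J\rceil+2-j$. Since $\ell=o(J)$, we have $J'=(1+o(1))(J-\log^*K)$. There is a set $U$ with $|U|\le J'B$ and $\pi(U)\ge1/K$. Define $q_k$ as in Lemma A.4, and now let $s=K^{1/J'}$, which eventually exceeds $\ln^2K$.

The intervals $(s^{-i},s^{1-i}]$, for $1\le i\le J'$, are disjoint. One of them therefore contains $q_k$ for at most $B$ arms of $U$. Fix this $i$, block those arms, and take

$$m=\lceil3s^{i-1}\ln K\rceil\le\frac{4K\ln K}s .$$

Then $2m\le M$ for large $K$. Each live arm of $U$ is of one of two kinds.

- If $q_k>s^{1-i}$, then $mq_k\ge3\ln K$. By (3), $g_m(q_k)\le me^{-(m-1)q_k}\le e/K^2$.
- If $q_k\le s^{-i}$, then $a_1\le mq_k\le4\ln K/s\le1$. By (3), $g_m(q_k)\le(4\ln K/s)\ln(es)$.

Lemma A.4 now gives $\ln(1/p_f)=O(K^{1-1/J'}\ln^2K)$, as required. □

**Proof of Theorem 4.1(iii).**

*Construction.* Take $s=2$, $L=K/\ln K$ and $N=\lceil2\log_2\ln K\rceil$. The bulk and the layers use at most $M+\xi G/2+o(K)$ arms, and $m_N\le K/\ln^2K$.

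Put $\rho=(1-\xi)G/\ln K$ and $W=\lceil\rho\ln K\rceil$. There is room for further arms indexed by $i=0,\dots,W$. Each player draws arm $i$ independently with probability $e^{-i/\rho}$, a geometric sampling scheme in the style of Flajolet and Martin (1985).

Fix a set of $m$ players, with $1\le m\le m_N$. Exactly one of them draws arm $i$ with probability $f(i)$, where $f(u)=me^{-u/\rho}(1-e^{-u/\rho})^{m-1}$. The function $f$ is unimodal and at most one, so

$$\sum_{i=0}^Wf(i)\ge\int_0^Wf(u)\,du-1=\rho(1-e^{-W/\rho})^m-1\ge\rho(1-m/K)-1 .$$

Blocking removes at most $B=o(\rho)$ from this sum. The set thus has no private arm among the further arms with probability at most $e^{-(1-o(1))\rho}$.

The core is a subset of $S_N$, and $S_N$ is independent of the further arms. When $|S_N|<m_N$, it has at most $2^{m_N}=e^{o(\rho)}$ subsets. The core is therefore nonempty with probability at most $e^{-(1-o(1))\rho}+Ne^{-L}+e^{-cM}$. Since $L\ge\rho$ and $\xi$ is arbitrary, the lower bound follows.

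*Converse.* Block no arms, and apply Lemma A.1 with $n=\lceil K/\ln K\rceil$. If the core is large, then $p_f\ge n/(2M)$, which suffices. Otherwise some $U$ has $|U|=(1+o(1))G$ and $\pi(U)\ge K^{-3}$.

Average over $\bar m<m\le K/\ln^3K$ with weights $1/m$, whose sum is $(1-o(1))\ln K$. By Lemma A.5, some $m$ in this range satisfies

$$\sum_{k\in U}g_m(q_k)\le(1.99+o(1))\frac G{\ln K}.$$

The other term in Lemma A.4 is at most $6K/\ln^2K$. Hence $\ln(1/p_f)\le2G/\ln K$ for large $K$. □

**Proof of Proposition 4.3.** Apply Lemma A.1 with $n=\lceil M/2\rceil$. If the core is large, then $p_f\ge1/4$ for every blocked set. Otherwise some $U$ with $|U|\le(1-\alpha/3)K$ has $\pi(U)\ge2c_1$, where $2c_1=2^{-7/\alpha}$.

A uniformly random set of $l$ arms lies in $U$ with probability at most $(1-\alpha/3)^l$. Choose an integer $d$ with $(1-\alpha/3)^d\le c_1$. Then $P(|\mathcal D|\le d)\ge c_1$.

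If $|\mathcal B|\ge2d$, player 1 draws only blocked arms with probability at least $c_1((|\mathcal B|+1)/(2K))^d$. If $|\mathcal B|<2d$, we use instead that players 1 and 2 draw the same set with probability at least $c_1^2/(K+1)^d$. Either bound has the required form. □

**Proof of Theorem 5.1.** (i) View a player's sequence of sets as one subset of $\{1,\dots,R\}\times\mathcal K$. This is a design on $RK$ arms. The corresponding height in Theorem 4.2 satisfies

$$H\le(1+o(1))R/\beta+O(1+\log^*R)\le\log^*K .$$

Thus there are at most $B$ pairs whose blocking leaves a nonempty stopping set with probability at least $1/2$. Block the arms that appear in these pairs. As long as no member of the stopping set has been paid, every live arm pulled by one member is also pulled by another. By induction on time, no member is ever paid.

(ii) Use the parameters of Appendix B with $\xi=1/2$, $s=L=K^{1/3}$ and $N=\log^*K+3$. Then $m_N\le1$ by Lemma B.3(c). We distribute the layers over the draws. Resolved players keep their arms throughout.

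The first draw uses the bulk and the first $N_0=\lfloor J/4\rfloor$ layers. By Lemma B.3(a), it leaves at least $G/3$ arms unused. For $j\ge N_0$ and large $K$, we have $m_j\le K/\operatorname{tow}(N_0-1)$. Since $J\ge(1-\alpha)/\beta$, inequality (4) shows that $m_j\le B$ and $b_j\le B$ for these $j$, provided that $\beta$ is small enough.

Each later draw places the next $\lfloor J/9\rfloor$ layers on the arms unused by the first draw, and gives layer $j$ a total of $2B+b_j\le3B$ arms. If the first draw succeeds, fewer than $B$ players remain after it. At the start of any later draw, at most $B$ of these arms are therefore kept by resolved players. Counting them as blocked leaves at least $b_j$ live arms in layer $j$, so Lemma B.2 applies as before.

All players are resolved within $O(N/\mu_{\min})$ steps, except with probability $Ne^{-L}+e^{-cM}$. For small $\beta$ we have $\lfloor J/9\rfloor\ge J/10$. The number of draws is then at most $2+10N/J$, which is at most $\frac{11\beta}{1-\alpha}\log^*K$ for large $K$. □
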